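# Exact versus perturbed steps in cubic-regularized primal-dual methods: sharp complexity for finding second-order stationary points

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cubic-regularized primal-dual method ICPD of Wang lets the regularization parameter grow with the penalty parameter. Its subsolver adds a small random vector to each subproblem in order to avoid the hard case. We ask whether this vector affects the number of outer iterations, and we show that it changes the exponent.

We consider exact derivatives, globally solved subproblems and penalties $\beta_k=k^\tau$. We assume boundedness, Lipschitz Hessians and a nonsingularity condition that allows rank-deficient Jacobians. Without perturbation, the best worst-case complexity for reaching an $\epsilon$-approximate second-order stationary point is $\Theta(\epsilon^{-7/2})$, and for $\tau>1/2$ such a point may never be reached. With polynomially small perturbations, the complexity is $\tilde\Theta(\epsilon^{-\max\{1/\tau,\,3/(2-\tau)\}})$ with high probability for every $0<\tau<2$. At $\tau=1/2$ this is $\tilde\Theta(\epsilon^{-2})$, against the known bound $\mathcal O(\epsilon^{-9/2})$.

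The same assumptions cover the unconstrained cubic Newton method with a large parameter $\sigma$. There the classical factor $\sigma^2$ in the second-order complexity is sharp for exact steps. For perturbed steps it falls to $\sqrt\sigma$, up to logarithms.

**Keywords:** Constrained optimization, augmented Lagrangian, cubic regularization, random perturbation, saddle points, lower bounds

**Mathematics Subject Classification 2020:** 65K05, 90C30, 90C60

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c(x)=0, \tag{1.1}$$

where $f$ and $c:\mathbb R^n\to\mathbb R^m$ are smooth and may be nonconvex. The unconstrained case $m=0$ is allowed. The goal is an $\epsilon$-SSP: a point whose first-order residuals are at most $\epsilon$ and whose tangential curvature is at least $-\sqrt\epsilon$.

For methods built on the quadratic penalty or the standard augmented Lagrangian (AL), second-order guarantees have been much more expensive than first-order ones. Goyens and Grapiglia [8] reach a first-order point in $\tilde{\mathcal O}(\epsilon^{-2})$ second-order oracle calls under a nonsingularity condition. For an $\epsilon$-SSP, He, Lu and Pong [9] need $\tilde{\mathcal O}(\epsilon^{-7/2})$ inner iterations under a generalized linear independence constraint qualification (LICQ), and $\tilde{\mathcal O}(\epsilon^{-11/2})$ without it. Earlier bounds are in [14, 17]. Wang [16] proposed the single-loop method ICPD, which takes one cubic-regularized step on the AL function per iteration. Under the nonsingularity condition it reaches an $\epsilon$-SSP in $\mathcal O(\epsilon^{-9/2})$ iterations. When LICQ holds, methods of other types are faster: [7] gives $\mathcal O(\epsilon^{-2})$ and [4] gives $\mathcal O(\epsilon^{-3/2})$.

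The gap between the two orders already appears without constraints. With regularization parameter $\sigma$, the argument of Nesterov and Polyak [12] gives a gradient below $\epsilon$ after $\mathcal O(\sqrt\sigma\,\epsilon^{-3/2})$ steps. It gives curvature above $-\sqrt\epsilon$ only after $\mathcal O(\sigma^2\epsilon^{-3/2})$ steps. The difference matters whenever $\sigma$ far exceeds the Lipschitz constant of $\nabla^2f$, as it does with lazy Hessians [5]. In ICPD, $\sigma$ is proportional to a penalty parameter that tends to infinity.

ICPD has a second feature. Following Carmon and Duchi [1] (see also [15]), its subsolver adds a small random vector to the gradient, so that gradient descent can handle the hard case. The outer analysis in [16] treats this vector as an error. This suggests the following question.

> When the regularization parameter is large, does the perturbation inside the subsolver change the outer complexity? How fast may the penalty grow with and without it?

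A small example shows why the answer could be yes. Take $f(t,u)=-at-\gamma u^2/2$ and start on the ridge $u=0$. If $a>2\gamma^2/\sigma$, the global minimizer of the cubic model stays on the ridge. For $a$ near this threshold, each step gains only about $\gamma^3/\sigma^2$. The ridge is unstable, however, so a tiny perturbation should move the iterates off it.

Saddle escape by noise is well understood for gradient methods with a fixed step size [10], including on manifolds [3]. We borrow the reflection coupling of [10]. Related work treats randomized trust-region methods [6] and normalized gradient flow [11]. Two obstacles arise here. First, the effective step size of the cubic method depends on the state, so two coupled runs do not follow the same linear recursion. Second, the Hessian of the AL function varies by far more than $\sqrt\epsilon$ over the distance needed to escape.

### 1.1 Contributions

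All results assume exact derivatives, globally solved subproblems, and the assumptions and parameter condition of Section 3.

- For unperturbed steps and $\beta_k=k^\tau$ with $0<\tau<1/2$, the complexity of reaching an $\epsilon$-SSP is $\Theta(\epsilon^{-\max\{1/\tau,\,3/(2-4\tau)\}})$. It is at least exponential at $\tau=1/2$ and infinite for $\tau>1/2$. The best exponent is $7/2$.

- For perturbations of norm between $k^{-q}$ and $k^{-3}$, with any fixed $q\ge3$, the complexity is $\tilde\Theta(\epsilon^{-\max\{1/\tau,\,3/(2-\tau)\}})$ with high probability for all $0<\tau<2$. The dimension enters only through logarithms. The best exponent is $2$. It improves on [9, 16] without LICQ and equals the first-order exponent of [8].

- For the cubic Newton method with a fixed parameter $\sigma$, the complexity is $\Theta(\sigma^2\epsilon^{-3/2})$ with exact steps and $\tilde\Theta(\sqrt\sigma\,\epsilon^{-3/2})$ with perturbed steps. To our knowledge, this is the first improvement of the factor $\sigma^2$ for that method.

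The lower bounds concern these methods, not all algorithms for (1.1).

### 1.2 Notations and preliminaries

Norms are Euclidean or induced operator norms. We write $J(x)$ for the Jacobian of $c$, and

$$W(x,y)=\nabla^2f(x)+\sum_iy_i\nabla^2c_i(x),\qquad \operatorname{curv}(x,y)=\inf\{v^TW(x,y)v: J(x)v=0,\ \|v\|=1\}.$$

The relation $a\asymp b$ means that $a=\mathcal O(b)$ and $b=\mathcal O(a)$. A tilde on $\mathcal O$ or $\Theta$ hides powers of logarithms of $n$, $1/\epsilon$ and $\beta_1$.

**Definition 1.1.** A point $x$ is an $\epsilon$-FSP if $\|c(x)\|\le\epsilon$ and $\|\nabla f(x)+J(x)^Ty\|\le\epsilon$ for some $y$. It is an $\epsilon$-SSP if, for some such $y$, also $\operatorname{curv}(x,y)\ge-\sqrt\epsilon$.

### 1.3 Organization

Section 2 states the algorithm. Section 3 gives the assumptions and the upper bound for exact steps. Section 4 analyzes perturbed steps. Section 5 proves the lower bounds and collects the sharp rates, and Section 6 concludes.

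## 2 Algorithm framework

Let $\mathcal L_\beta(x,\lambda)=f(x)+\lambda^Tc(x)+\frac\beta2\|c(x)\|^2$.

---
**Algorithm 2.1** (ICPD with exact derivatives)

**Input:** $x_1$, $\lambda_1=0$, and deterministic sequences $\beta_k,\sigma_k,\rho_k,\pi_k$.

For $k=1,2,\dots$:

1. Compute $g_k=\nabla_x\mathcal L_{\beta_k}(x_k,\lambda_k)$ and $H_k=\nabla^2_{xx}\mathcal L_{\beta_k}(x_k,\lambda_k)$.
2. Draw $\zeta_k\sim\mathrm{Unif}(\mathbb S^{n-1})$ independently and set $\xi_k=\pi_k\zeta_k$.
3. Let $s_k$ be a global minimizer of $\langle g_k+\xi_k,s\rangle+\frac12\langle s,H_ks\rangle+\frac{\sigma_k}6\|s\|^3$. Break ties by a fixed measurable rule.
4. Set $x_{k+1}=x_k+s_k$ and $\lambda_{k+1}=\lambda_k+\rho_kc(x_{k+1})$.
---

The *exact variant* has $\pi_k=0$. The *perturbed variant* has $k^{-q}\le\pi_k\le k^{-3}$ for a fixed $q\ge3$. Step 3 returns the point to which the subsolver [16, Algorithm 5.1] converges, except that we fix the radius $\pi_k$ in advance. We omit the stopping test and count iterations until an $\epsilon$-SSP appears.

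Set $J_k=J(x_k)$ and

$$y_k=\lambda_k+\beta_kc(x_k),\quad \hat y_k=y_k+\beta_kJ_ks_k,\quad W_k=W(x_k,y_k),\quad r_k=\tfrac{\sigma_k}2\|s_k\|,\quad p_k=r_ks_k.$$

Then $g_k=\nabla f(x_k)+J_k^Ty_k$ and $H_k=W_k+\beta_kJ_k^TJ_k$. By [2, 12], $s_k$ is a global minimizer in Step 3 if and only if

$$\nabla f(x_k)+J_k^T\hat y_k+W_ks_k+p_k+\xi_k=0,\qquad H_k+r_kI\succeq0. \tag{2.1}$$

The minimizer is unique if $H_k+r_kI\succ0$. Its model value is at most $-\sigma_k\|s_k\|^3/12$.

## 3 Iteration complexity

**Assumption 1.** There are $L\ge1$ and an open convex set $\mathcal X$ that contains the closed ball of radius $1/L$ around every iterate, in every realization. On $\mathcal X$, the functions $f,c$ and their first two derivatives are bounded by $L$, and the second derivatives are $L$-Lipschitz.

**Assumption 2.** There is $\nu>0$ such that $\nu\|c(x)\|\le\|J(x)^Tc(x)\|$ on $\mathcal X$.

These correspond to Assumptions 1–4 of [16], with a margin added around the iterates. The Hessian of $\mathcal L_{\beta_k}(\cdot,\lambda_k)$ is Lipschitz on $\mathcal X$ with constant $L_k=L+L^2\sum_{i<k}\rho_i+4L^2\beta_k$. When $m=0$ we take $L_k=L$.

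**Condition P.** We have $\beta_k=bk^\tau$ with $b\ge1$ and $0\le\tau<2$, where either $b=1$ or $\tau=0$. For constants $\iota>1$ and $\kappa\ge1$,

$$0\le\rho_k\le k^{-\iota},\qquad \max\{\beta_k,2L_k\}\le\sigma_k\le\kappa\beta_k,\qquad b\|c(x_1)\|^2\le\kappa .$$

From now on, $C$ and the constants in $\mathcal O(\cdot)$ and $\asymp$ depend only on $L,\nu,\tau,\iota,\kappa,q$. Define

$$\mu_K=(\beta_K/K^2)^{1/3},\qquad \chi_K=1/\beta_K\ \text{ if } m\ge1,\qquad \chi_K=0\ \text{ if } m=0 .$$

**Lemma 3.1.** *Under Assumptions 1–2 and Condition P, both variants satisfy, in every realization,*

$$\|c(x_{k+1})\|=\mathcal O\Big(\frac{1+\|p_k\|}{\beta_k}\Big),\quad \|y_{k+1}\|=\mathcal O(1+\|p_k\|),\quad \|g_{k+1}\|=\mathcal O\Big(\|p_k\|+\frac1k\Big), \tag{3.1}$$

$$\sum_{k\ge1}\sigma_k\|s_k\|^3=\mathcal O(1). \tag{3.2}$$

*Proof.* Since $\sum\rho_k<\infty$, we have $\lambda_k=\mathcal O(1)$. By (2.1) and Taylor's theorem,

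$$\|\nabla_x\mathcal L_{\beta_k}(x_{k+1},\lambda_k)\|\le2\|p_k\|+\pi_k .$$

Assumption 2 now gives the first bound in (3.1), and the second follows from it. Updating $(\beta_k,\lambda_k)$ changes the gradient by $(\beta_{k+1}-\beta_k+\rho_k)J_{k+1}^Tc(x_{k+1})$. Since $\beta_{k+1}-\beta_k\le3\beta_k/k$, the third bound follows.

Let $\Phi_k=\mathcal L_{\beta_k}(x_k,\lambda_k)$. Then $\Phi_1=\mathcal O(1)$ and $\Phi_k\ge-C$. The model decrease and $\sigma_k\ge2L_k$ give

$$\Phi_{k+1}\le\Phi_k-\tfrac{\sigma_k}6\|s_k\|^3+\pi_k\|s_k\|+\big(\rho_k+\tfrac12(\beta_{k+1}-\beta_k)\big)\|c(x_{k+1})\|^2 .$$

Here $\pi_k\|s_k\|\le\sigma_k\|s_k\|^3/12+C\pi_k^{3/2}$. Because $c$ is bounded, (3.1) gives

$$\|c(x_{k+1})\|^2\le C\|c(x_{k+1})\|^{3/2}\le C(\beta_k^{-3/2}+\|s_k\|^3).$$

The series $\sum(\beta_{k+1}-\beta_k)\beta_k^{-3/2}$ is $\mathcal O(1)$. Also $C(\beta_{k+1}-\beta_k)\le\sigma_k/24$ except for $\mathcal O(1)$ initial indices, each of which adds $\mathcal O(1)$ to $\Phi_k$. Summing proves (3.2). □

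**Theorem 3.1.** *Under Assumptions 1–2 and Condition P, let $\mu_K\le1$. For either variant, some $k\in(K,4K]$ satisfies*

$$\|c(x_k)\|\le C\chi_K,\qquad\|g_k\|\le C\mu_K,\qquad \operatorname{curv}(x_k,y_k)\ge-C\beta_K^{2/3}K^{-1/3}.$$

*Proof.* By (3.2), two consecutive steps $s_{k-1},s_k$ in this range have length $\mathcal O((\beta_KK)^{-1/3})$. Then $\|p_{k-1}\|=\mathcal O(\mu_K)$, and (3.1) gives the first two bounds. The quadratic forms of $H_k$ and $W_k$ agree on $\mathrm{Null}(J_k)$, so $\operatorname{curv}(x_k,y_k)\ge-r_k$ by (2.1). □

This is the classical argument. We next improve the curvature bound to about $\sqrt{\mu_K}=\beta_K^{1/6}K^{-1/3}$.

## 4 Perturbed variant

Throughout this section Assumptions 1–2 and Condition P hold, and we run the perturbed variant. Fix $K$ with $\mu_K\le1$, and write $\beta,\mu,\chi$ for $\beta_K,\mu_K,\chi_K$. On $[K,4K]$ we have $\beta_k\asymp\sigma_k\asymp\beta$. By (3.2) there is $\bar s\asymp(\beta K)^{-1/3}$ such that

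$$\sum_{k\ge K}\|s_k\|^3\le K\bar s^3/2 . \tag{4.1}$$

Set

$$\eta=\sqrt\mu+\chi,\qquad \ell=\log(enK),\qquad \Lambda=M\ell,\qquad N=\lceil\beta\bar s/\eta\rceil .$$

Here $M$ is a sufficiently large constant. Until the final theorem, no hidden constant depends on $M$. We shall use

$$\beta\bar s^2=\mathcal O(\mu),\quad N\bar s=\mathcal O(\eta),\quad N=\mathcal O(\sqrt\beta),\quad \beta\le K^2,\quad K^{-1}\le\mu\le\eta^2,\quad K^{-3}\le\mu/\beta. \tag{4.2}$$

Until the final theorem we also assume that $\eta$ is below a small constant.

The plan is as follows. If the method lingers near negative curvature, then (2.1) bounds its steps from below, so their lengths cannot change exponentially for long. This forces the steps to lie almost in the kernel of the reduced Hessian. For such steps, the dependence of the step size on the state has almost no effect, and a reflection argument applies.

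### 4.1 Local coordinates

The next lemma is a quantitative case of the fact that the Polyak–Łojasiewicz inequality implies the Morse–Bott property [13].

**Lemma 4.1.** *Let $x$ be an iterate with $\|c(x)\|$ below a small constant. There is a feasible point $\bar x$ with $\|x-\bar x\|\le2\|c(x)\|/\nu$ that has the following properties. Let $\mathcal T=\mathrm{Null}(J(\bar x))$ and $\mathcal N=\mathcal T^\perp$.*

*(i) $\|J(\bar x)d\|\ge\frac\nu2\|d\|$ for $d\in\mathcal N$.*

*(ii) There is a map $\varphi$ from the ball of radius $1/C$ in $\mathcal T$ to $\mathcal N$ with $\varphi(0)=0$, $D\varphi(0)=0$ and $c(\bar x+u+\varphi(u))=0$. Its second derivative is bounded and Lipschitz, with constants $\mathcal O(1)$.*

*Proof.* Let $\bar x$ minimize $\|c(\cdot)\|+\frac\nu2\|\cdot-x\|$ on the ball of radius $1/L$ around $x$. It satisfies the distance bound, so it is an interior point. It is feasible, because $\|c\|$ has gradient norm at least $\nu$ at infeasible points.

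Let $U$ project onto the left singular vectors of $J(\bar x)$ whose singular values are at least $\nu/2$. Suppose that $x'\in\mathcal X$ is within $\nu/(4L)$ of $\bar x$ and that $Uc(x')=0$. Then $\|J(x')^Tc(x')\|\le\frac{3\nu}4\|c(x')\|$, so $c(x')=0$ by Assumption 2.

The implicit function theorem for $Uc=0$ therefore gives $\varphi$ over $\mathrm{Null}(UJ(\bar x))$. Differentiating $c(\bar x+u+\varphi(u))=0$ at $u=0$ shows that this space equals $\mathcal T$. This also proves (i). □

Call a step *short* if its length is at most $\bar s$. Consider a short step with index in $[K,4K-N-1]$, and shift the indices so that it is $s_0$. The *block* after it consists of $s_1,\dots,s_N$. The block is *calm* if

$$\sum_{k=1}^N\|s_k\|^3\le8N\bar s^3 .$$

By (3.1), $\|c(x_1)\|=\mathcal O(\chi)$ and $\|g_1\|=\mathcal O(\mu)$. Apply Lemma 4.1 at $x_1$. In a calm block, Hölder's inequality gives $\sum\|s_k\|\le2N\bar s$, so all its iterates are within $\mathcal O(\eta)$ of $\bar x$.

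Write such points as $x=\bar x+u+\varphi(u)+d$ with $u\in\mathcal T$ and $d\in\mathcal N$. Let $\Pi$ be the orthogonal projector onto $\mathcal T$, and put

$$Z(x)=I+D\varphi(u):\mathcal T\to\mathbb R^n,\qquad \hat f(u)=f(\bar x+u+\varphi(u)),\qquad A_0=\nabla^2\hat f(0).$$

The map $Z$ is Lipschitz, $Z^T=\Pi+\mathcal O(\eta)$, and $Z^Tv=v$ for $v\in\mathcal T$. At $d=0$ we have $c=0$ and $JZ=0$. Integrating in $d$ gives

$$c(x)=B_1(x)d,\qquad J(x)Z(x)=B_2(x)[d],\qquad Z(x)^T\nabla f(x)=\nabla\hat f(u)+B_3(x)d. \tag{4.3}$$

The coefficients $B_i$ are bounded and Lipschitz, and $B_1=J(\bar x)|_{\mathcal N}+\mathcal O(\eta)$. In particular $\|d\|\asymp\|c(x)\|$.

Replacing $f$ by $f+y^Tc$ does not change $\hat f$. Differentiating twice therefore shows that

$$\Pi W(x,y)|_{\mathcal T}=A_0+\mathcal O(\eta)\quad\text{if } y=\mathcal O(1)\text{ and }\nabla f(x)+J(x)^Ty=\mathcal O(\eta). \tag{4.4}$$

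Define $A=A_0+\Lambda\eta I$ and $\Gamma=-\lambda_{\min}(A)$. Every unit vector in $\mathrm{Null}(J_1)$ is within $\mathcal O(\eta)$ of $\mathcal T$. Hence, by (4.4),

$$\Gamma<\Lambda^4\eta\ \text{ or }\ \mathcal T=\{0\}\quad\Longrightarrow\quad\operatorname{curv}(x_1,y_1)\ge-2\Lambda^4\eta. \tag{4.5}$$

In Sections 4.2 and 4.3 we assume instead that $\Gamma\ge\Lambda^4\eta$. Since $\Gamma=\mathcal O(1)$, this gives $\eta=\mathcal O(\Lambda^{-4})$ and $\|A\|=\mathcal O(1)$. Let $v^*$ be a unit vector with $Av^*=-\Gamma v^*$, and set

$$\delta=\Gamma/\Lambda^3\ge\Lambda\eta,\qquad\theta=\Gamma/\Lambda^2 .$$

When $m=0$, we have $\mathcal N=\{0\}$, and all terms below that involve $c$ or $d$ are absent.

### 4.2 Dynamics in a calm block

Write $Z_k=Z(x_k)$, $z_k=Z_k^Tp_k$ and $h_k=1/r_k$.

**Lemma 4.2.** *In a calm block, for $1\le k\le N$,*

$$r_k\ge\Gamma,\qquad\|p_k\|\le\eta\Gamma,\qquad s_k=h_kz_k+\mathcal O(\eta\|s_k\|). \tag{4.6}$$

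*For $2\le k\le N$,*

$$z_{k-1}=z_k+h_k(Az_k+e_k),\qquad\|e_k\|\le C\delta\max\{\|z_k\|,\|z_{k-1}\|\}. \tag{4.7}$$

*Proof.* We use induction on $k$, starting from $\|p_0\|=\mathcal O(\mu)\le\eta\Gamma$. Suppose that $\|p_i\|\le\eta\Gamma$ for all $i<k$. By (3.1) and (4.3),

$$y_k=\mathcal O(1),\qquad g_k=\mathcal O(\eta\Gamma),\qquad J_kZ_k=\mathcal O(\chi).$$

By (4.4), the Rayleigh quotient of $H_k$ at $Z_kv^*$ is $-\Gamma-\Lambda\eta+\mathcal O(\eta)$. So (2.1) gives $r_k\ge\Gamma$. Hence $\|s_k\|\ge\Gamma/(C\beta)$, and (4.2) yields

$$\chi\eta\Gamma+K^{-3}=\mathcal O(\eta\|s_k\|). \tag{4.8}$$

*The step is nearly tangential.* The inner product of (2.1) with $s_k$ gives

$$\|p_k\|\le\|g_k+\xi_k\|-\langle s_k,W_ks_k\rangle/\|s_k\|. \tag{4.9}$$

Thus $p_k=\mathcal O(\eta\Gamma+\|s_k\|)$. By (2.1), the same bound holds for $\beta_kJ_k^TJ_ks_k$. Write $s_k=Z_k\Pi s_k+s_k^\perp$ with $s_k^\perp\in\mathcal N$. Then $J_ks_k=J_ks_k^\perp+\mathcal O(\chi\|s_k\|)$. Take the inner product of $\beta_kJ_k^TJ_ks_k$ with $s_k^\perp$ and use Lemma 4.1(i). Together with (4.8), this gives

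$$\|s_k^\perp\|=\mathcal O(\chi)(\eta\Gamma+\|s_k\|)=\mathcal O(\eta\|s_k\|),\qquad\|\hat y_k-y_k\|=\mathcal O(\eta\Gamma+\|s_k\|). \tag{4.10}$$

This proves the last relation in (4.6). In particular $\|z_k\|\asymp\|p_k\|$.

*The recursion.* Let $k\ge2$. Taylor's theorem, (2.1) and (4.10), all at index $k-1$, give

$$\nabla f(x_k)+J_k^T\hat y_{k-1}=-p_{k-1}-\xi_{k-1}+\mathcal O(\eta\|s_{k-1}\|).$$

Subtracting this from (2.1) at index $k$ gives

$$p_k-p_{k-1}+W_ks_k+J_k^T(\hat y_k-\hat y_{k-1})=\mathcal O(\eta)(\|s_k\|+\|s_{k-1}\|).$$

The update formulas give $y_k-\hat y_{k-1}=\mathcal O(\|p_{k-1}\|+1/K)=\mathcal O(\eta\Gamma)$. By (4.8) and (4.10), it follows that $Z_k^TJ_k^T(\hat y_k-\hat y_{k-1})=\mathcal O(\eta\|s_k\|)$. We also have

$$Z_k^Tp_{k-1}=z_{k-1}+\mathcal O(\eta\|s_{k-1}\|),\qquad Z_k^TW_ks_k=h_kAz_k+\mathcal O(\delta\|s_k\|).$$

Multiplying by $Z_k^T$, we obtain

$$z_{k-1}=z_k+h_kAz_k+\mathcal O(\delta)(\|s_k\|+\|s_{k-1}\|). \tag{4.11}$$

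Now $\|s_k\|=h_k\|p_k\|$. If $\|s_{k-1}\|>\|s_k\|$, then $r_k\le Cr_{k-1}$, so $\|s_{k-1}\|\le Ch_k\|p_{k-1}\|$. This proves (4.7).

*Closing the induction.* The inner product of (4.11) with $z_k$ gives

$$\|z_k\|^2-\|z_{k-1}\|^2\le C\Gamma\beta(\|s_k\|^3+\|s_{k-1}\|^3).$$

At the first step, (4.4) and (4.9) give $\|p_1\|\le C\mu+2\Gamma\|s_1\|$. Hence $\|p_1\|^2\le C(\mu^2+\Gamma\beta\|s_1\|^3)$. Summing, and using calmness and (4.2), we get

$$\|p_k\|^2\le C(\mu^2+\Gamma\beta N\bar s^3)\le C\Gamma\eta^3\le(\eta\Gamma)^2. \qquad\square$$

Recursion (4.7) is an inexact inverse iteration. The next lemma is a robust form of the classical monotonicity of its Rayleigh quotient. For $z\ne0$, write $\hat z=z/\|z\|$ and $R(z)=\langle\hat z,A\hat z\rangle$.

**Lemma 4.3.** *Let $0<h\le1/\Gamma$ and $h\omega\le1/100$. Let $z,z_-$ be nonzero vectors with*

$$z_-=z+h(Az+e),\qquad\|e\|\le\omega\max\{\|z\|,\|z_-\|\}.$$

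*Put $R=R(z)$ and $R_-=R(z_-)$. Then:*

*(i) $\log(\|z\|/\|z_-\|)\ge-hR_--10h\omega$.*

*(ii) If $R\ge-3\Gamma/4$, then $\log(\|z\|/\|z_-\|)\le-\log(1+hR)+6h\omega$.*

*(iii) If $R\ge-3\Gamma/4$ and $R_-\le\Gamma/2$, then $R+\frac h{16}\|(A-RI)\hat z\|^2\le R_-+40h\omega^2$.*

*Proof.* Let $t=h\omega$, $\alpha=1+hR$, $\alpha_-=1+hR_-$ and $B=I+hA\succeq0$. Then $Bz=z_--he$. Applying the Cauchy–Schwarz inequality for the Euclidean inner product and for the form defined by $B$, we get

$$\alpha\|z\|\le\|z_-\|+h\|e\|,\qquad\|z_-\|-h\|e\|\le\sqrt{\alpha\alpha_-}\,\|z\|. \tag{4.12}$$

(i) If $\|z\|\ge3\|z_-\|$, the claim holds because $-hR_-\le1$. Otherwise $h\|e\|\le3t\|z_-\|$, and (4.12) gives $(1-3t)^2\|z_-\|\le(1+3t)\alpha_-\|z\|$. Now use $\alpha_-\le\exp(hR_-)$.

(ii) Here $\alpha\ge1/4$, and (4.12) gives $(\alpha-t)\|z\|\le(1+t)\|z_-\|$.

(iii) The last inequality and (i) give $\|z\|\le5\|z_-\|$ and $\|z_-\|\le2\|z\|$. Let $w=(A-RI)z$. Then $w\perp z$ and $z_-=\alpha z+h(w+e)$. Since $h(A-RI)\succeq-\alpha I$,

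$$(R_--R)\|z_-\|^2\ge2\alpha h\langle w,w+e\rangle-\alpha h\|w+e\|^2=\alpha h(\|w\|^2-\|e\|^2).$$

Therefore $R+\frac h{16}\|(A-RI)\hat z\|^2\le R_-+25\alpha h\omega^2$. In particular $\alpha\le\alpha_-+25\alpha t^2$. As $\alpha_-\le3/2$, we get $\alpha\le8/5$, which proves (iii). □

Let $j$ be the first index $k\ge1$ with $R(z_k)\le\theta$. Set $j=\infty$ if there is none in the block, or if $z_k$ is zero or undefined earlier. Then $j$ is a stopping time. Put

$$N'=\lceil\Lambda r_j/\Gamma\rceil,\qquad\mathcal I=\{j+1,\dots,j+N'\}.$$

**Lemma 4.4.** *In a calm block, $j+N'\le N$. For $k\in\mathcal I$ we have $r_k\asymp r_j$ and $R(z_k)\le2\theta$. Moreover,*

$$\sum_{k\in\mathcal I}h_k\|A\hat z_k\|^2=\mathcal O(\theta),\qquad|\langle\hat z_{j+1},v^*\rangle|=\mathcal O(\Lambda^{-2}). \tag{4.13}$$

*Proof.* Lemma 4.3 applies to (4.7) with $\omega=C\delta=C\theta/\Lambda$. By (4.6), $\Gamma^2/(C\beta)\le\|z_k\|\le C$. Hence

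$$\log\|z_k\|\ \text{varies by}\ \mathcal O(\ell)\ \text{over the block}. \tag{4.14}$$

Put $t_k=\sum_{i=2}^kh_i$ and $T=\Lambda^3/\Gamma$, so that $\theta T=\Lambda$. Each increment $h_i$ is at most $1/\Gamma$.

Calmness gives $\sum r_k\le CN\beta\bar s$. Since $r_k\ge\Gamma$, it follows that $\Gamma\le C\beta\bar s$, and so $N\ge\Lambda^4/C$. By the Cauchy–Schwarz inequality,

$$t_N\ge\frac{(N-1)^2}{\sum r_k}\ge\frac1{C\eta}\ge4T .$$

While $R(z_k)>\theta$, part (ii) of Lemma 4.3 shows that $\log\|z_k\|$ falls by at least $h_k\theta/2$ per step. By (4.14), $j$ is finite and $t_j\le T$.

For $k>j$ with $t_k\le4T$, part (iii) shows by induction that $\max\{R(z_k),-3\Gamma/4\}$ rises by at most $40h_k\omega^2$ per step. The total rise is at most $160T\omega^2\le\theta$. Thus $R(z_k)\le2\theta$.

Suppose that $R(z_k)<-2\theta$ for some $k\ge j$ with $t_k\le2T$. Then the quotient stays below $-\theta$ until time $4T$. By part (i), $\log\|z_k\|$ rises by at least $\theta T/2=\Lambda/2$, contradicting (4.14). Hence

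$$|R(z_k)|\le2\theta\qquad\text{for }k\ge j\text{ with }t_k\le2T .$$

In this range, (i) and (ii) show that $\log\|z_k\|$ changes by $\mathcal O(h_k\theta)$ per step. So $\|z_k\|\asymp\|z_j\|$, and hence $r_k\asymp r_j$, as long as $t_k\le t_j+\Lambda^2/\Gamma$. This interval contains at least $\Lambda^2r_j/(C\Gamma)\ge N'$ steps. Therefore $j+N'\le N$ and $\sum_{\mathcal I}h_k\asymp\Lambda/\Gamma$.

Summing (iii) over $\mathcal I$ and using $|R(z_k)|\le2\theta$ proves the first bound in (4.13). Finally, (4.7) gives

$$\langle z_{k-1},v^*\rangle=(1-h_k\Gamma)\langle z_k,v^*\rangle+\mathcal O(h_k\delta\|z_j\|)\qquad(k\in\mathcal I).$$

Iterating backwards from $k=j+N'$, we get $|\langle\hat z_{j+1},v^*\rangle|\le C\exp(-\Lambda/C)+C\delta\Lambda/\Gamma=\mathcal O(\Lambda^{-2})$. □

### 4.3 Reflection

Given a realization with $j<N$, form a second one by replacing $\zeta_{j+1}$ with $\zeta_{j+1}-2\langle\zeta_{j+1},v^*\rangle v^*$. All other random vectors are kept. Primes refer to the second realization, and $\Delta$ denotes the primed quantity minus the unprimed one.

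The two runs share $j$, $\mathcal I$, $x_{j+1}$ and $\lambda_{j+1}$. Put

$$v_k=\Pi\Delta x_k,\qquad D_k=\max_{i\le k}\|\Delta x_i\|,\qquad\tilde r_k=(r_k+r_k')/2 .$$

**Lemma 4.5.** *If both blocks are calm, then for $k\in\mathcal I$ we have $D_{k+1}\le2\max_{i\le k+1}\|v_i\|$ and*

$$\tilde r_kS_k(v_{k+1}-v_k)+Av_{k+1}+\Delta\xi_k=\mathcal O(\delta D_{k+1}). \tag{4.15}$$

*Here $S_k=I+a_ka_k^T+\mathcal O(\eta)$, and $a_k$ is a convex combination of $\hat z_k$ and $\hat z_k'$.*

*Proof.* Let $\hat s$ be the longest step in the two blocks, and write $D=D_{k+1}$. By calmness and Lemma 4.2,

$$\hat s=\mathcal O(\eta),\qquad\beta\hat s^2=\mathcal O(\eta),\qquad d_k,d_{k+1}=\mathcal O(\chi),\qquad y_k,\hat y_k=\mathcal O(1).$$

*Normal components.* We have $\Delta\lambda_k=\mathcal O(D)$. By (4.3), $\Delta y_k=\mathcal O(D+\beta\|\Delta d_k\|)$. Next, $\hat y_k=\lambda_k+\beta_k(c(x_{k+1})-E_k)$, where

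$$E_k=c(x_k+s_k)-c(x_k)-J_ks_k .$$

The derivatives of this remainder in $x_k$ and $s_k$ are $\mathcal O(\hat s)$, so $\Delta E_k=\mathcal O(\hat sD)$. Therefore

$$\Delta\hat y_k=\beta_kB_1(x'_{k+1})\Delta d_{k+1}+\mathcal O((1+\beta\hat s)D).$$

Subtract the two copies of (2.1) and take the inner product with $\Delta d_{k+1}\in\mathcal N$. The term $\Delta\xi_k\in\mathcal T$ drops out, and $\Delta p_k=\mathcal O(\beta\hat sD)$. Lemma 4.1(i) gives

$$\beta\|\Delta d_{k+1}\|\le C(1+\beta\hat s)D+C\hat s\,\beta\|\Delta d_k\| .$$

Since $C\hat s\le1/2$ and $\Delta d_{j+1}=0$, induction yields

$$\|\Delta d_{k+1}\|=\mathcal O((\chi+\hat s)D),\qquad\|\Delta y_k\|+\|\Delta\hat y_k\|=\mathcal O((1+\beta\hat s)D). \tag{4.16}$$

In particular $\|\Delta x_{k+1}\|\le\|v_{k+1}\|+\mathcal O(\eta D)$, which proves the bound on $D$.

We also have

$$s_k=Z_k\Pi s_k+\big[\varphi(u_{k+1})-\varphi(u_k)-D\varphi(u_k)\Pi s_k\big]+d_{k+1}-d_k .$$

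Treating the bracket like $E_k$, we obtain

$$\Delta s_k=Z_k(v_{k+1}-v_k)+\mathcal O((\chi+\hat s)D). \tag{4.17}$$

*Tangential components.* Multiply (2.1) by $Z_k^T$ in one run and by $Z_k'^T$ in the other, and subtract. Note that $(\chi+\hat s)(1+\beta\hat s)=\mathcal O(\eta)$. By (4.3), (4.4), (4.16) and (4.17),

$$\begin{aligned}
\Delta\big[Z_k^T(\nabla f(x_k)+J_k^T\hat y_k)\big]&=A_0v_k+\mathcal O(\eta D),\\
\Delta[Z_k^TW_ks_k]&=A_0(v_{k+1}-v_k)+\mathcal O(\eta D),\\
\Delta[Z_k^T(p_k+\xi_k)]&=Z_k^T\Delta p_k+\Delta\xi_k+\mathcal O(\eta D).
\end{aligned}$$

Direct expansion gives the identity

$$\Delta p_k=\tilde r_k(I+aa^T)\Delta s_k,\qquad a=\frac{s_k+s_k'}{\|s_k\|+\|s_k'\|}.$$

Insert (4.17) and use $\tilde r_k(\chi+\hat s)=\mathcal O(\eta)$. This proves (4.15) with $S_k=Z_k^T(I+aa^T)Z_k$. By (4.6), $a$ is within $\mathcal O(\eta)$ of a convex combination of $\hat z_k$ and $\hat z_k'$. □

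**Lemma 4.6.** *If $\Gamma\ge\Lambda^4\eta$, then, conditionally on the history through $s_0$, the block is calm with probability at most $3/4$.*

*Proof.* We claim that the two blocks cannot both be calm when $|\langle\zeta_{j+1},v^*\rangle|\ge1/(2\sqrt n)$. Suppose that they are.

Let $\tilde h_k=1/\tilde r_k$. By Lemma 4.4, $\tilde h_k\asymp h_k\asymp h_k'$ on $\mathcal I$ and $\sum_{\mathcal I}\tilde h_k\asymp\Lambda/\Gamma$. Also $\tilde h_k\le1/\Gamma$, and

$$S_k^{-1}=I-\frac{a_ka_k^T}{1+\|a_k\|^2}+\mathcal O(\eta).$$

Redefine $v_{j+1}$, which was zero, as $-\tilde h_{j+1}S_{j+1}^{-1}\Delta\xi_{j+1}$. Then (4.15) becomes, for all $k\in\mathcal I$,

$$v_k=v_{k+1}+\tilde h_k(Av_{k+1}+\tilde e_k),\qquad\|\tilde e_k\|\le\|Aa_k\|\,\|v_{k+1}\|+C\delta D_{k+1}.$$

Set $\omega_k=C(\|A\hat z_k\|+\|A\hat z_k'\|+\delta)$ with a suitably large $C$. By (4.13) and the Cauchy–Schwarz inequality,

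$$\sum_{\mathcal I}\tilde h_k\omega_k^2=\mathcal O(\Gamma/\Lambda^2),\qquad\sum_{\mathcal I}\tilde h_k\omega_k=\mathcal O(\Lambda^{-1/2}). \tag{4.18}$$

The vector $v_{j+1}$ is a nonzero multiple of $S_{j+1}^{-1}v^*$. By (4.13),

$$S_{j+1}^{-1}v^*=v^*+\mathcal O(\Lambda^{-2})a_{j+1}+\mathcal O(\eta).$$

The matrix $A+\Gamma I$ is positive semidefinite and annihilates $v^*$. By convexity, its quadratic form at $a_{j+1}$ is at most $\Gamma+2\theta$. Hence $R(v_{j+1})\le-3\Gamma/4$.

We show by induction that $R(v_k)\le-\Gamma/2$ and that $\|v_i\|\le2\|v_k\|$ for $j<i\le k$. If this holds at $k$, then Lemma 4.5 gives $\|\tilde e_k\|\le\omega_k\max\{\|v_k\|,\|v_{k+1}\|\}$. In particular $v_{k+1}\ne0$. Lemma 4.3 now yields

$$\begin{aligned}
\max\{R(v_{k+1}),-3\Gamma/4\}&\le\max\{R(v_k),-3\Gamma/4\}+40\tilde h_k\omega_k^2,\\
\log(\|v_{k+1}\|/\|v_k\|)&\ge\tilde h_k\Gamma/2-10\tilde h_k\omega_k .
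\end{aligned}$$

By (4.18), the accumulated errors are below $\Gamma/4$ and $\log2$, respectively. This closes the induction.

Since $\tilde h_{j+1}\ge1/(CK^2)$ and $\pi_{j+1}\ge(4K)^{-q}$, we conclude that

$$\|v_{j+N'+1}\|\ge\tfrac12\exp(\Lambda/C)\,\|v_{j+1}\|\ge\frac{\exp(M\ell/C)}{CK^{q+2}\sqrt n}\ge1$$

for large $M$. But both runs stay within $\mathcal O(\eta)$ of $\bar x$. This contradiction proves the claim.

Because $j$ is a stopping time, the reflection is a measure-preserving involution of the event $\{j<N\}$. This event contains all calm realizations. Given $j<N$, the event $|\langle\zeta_{j+1},v^*\rangle|<1/(2\sqrt n)$ has some probability $P\le1/2$. So the block is calm with probability at most $P+(1-P)/2\le3/4$. □

### 4.4 Complexity bound

**Theorem 4.1.** *Under Assumptions 1–2 and Condition P, run the perturbed variant and let $\mu_K\le1$. With probability at least $1-\exp(-\mu_K^{-3/2}/C)$, some $k\in(K,4K]$ satisfies*

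$$\|c(x_k)\|\le C\chi_K,\qquad\|\nabla f(x_k)+J_k^Ty_k\|\le C\mu_K,\qquad\operatorname{curv}(x_k,y_k)\ge-C\log^4(enK)\,\big(\sqrt{\mu_K}+\chi_K\big).$$

*Proof.* By (4.1), at most $K/2$ steps with index at least $K$ are not short. By (3.1), the iterate after a short step in $[K,4K)$ satisfies the first two bounds and has $W_k=\mathcal O(1)$. If $\eta$ exceeds a small constant, this already gives the third bound. So assume that $\eta$ is small. Then (4.2) gives $K/N\ge\mu^{-3/2}/C\ge2$.

Starting at index $K$, make $n_0=\lfloor K/N\rfloor$ successive attempts. An attempt waits for the next short step. It *succeeds* if the hypothesis of (4.5) holds there, in which case the next iterate satisfies all three bounds. Otherwise the attempt runs through the following block. The attempts use at most $K/2+n_0(N+1)\le5K/2$ indices.

By Lemma 4.6, each attempt succeeds or has a block that is not calm, with conditional probability at least $1/4$. By (4.1), at most $K/(16N)\le n_0/8$ of the blocks are not calm. The Azuma–Hoeffding inequality therefore bounds the probability of no success by $\exp(-n_0/32)$. □

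## 5 Lower bounds and sharp rates

**Theorem 5.1.** *Let $0<\epsilon\le1/4$. Take $\beta_k$ and $\rho_k$ as in Condition P, and any $\sigma_k\ge\beta_k$. Each statement below holds on a problem with $n\le2$ and $b\|c(x_1)\|^2\le1$ that satisfies Assumptions 1–2 with $\nu=1$ and with $L$ depending only on $\iota$.*

*(i) For either variant and every realization, $\|c(x_k)\|\ge1/\beta_k$ for all $k$.*

*(ii) For either variant and every realization, none of $x_1,\dots,x_K$ is an $\epsilon$-FSP if $K/\sqrt{\beta_K}\le\epsilon^{-3/2}/C$.*

*(iii) Let $\bar\tau=\min\{\tau,2/3\}$, and let $K\le\infty$ satisfy*

$$\epsilon^{3/2}b^{-2}\int_1^Kx^{-2\bar\tau}\,dx\le1 .$$

*For the exact variant, the curvature is at most $-2\sqrt\epsilon$ at every $x_k$ with $k\le K$.*

*The problems in (ii) and (iii) have $m=0$.*

*Proof.* (i) Let $f(x)=ax$, $c(x)=x$ and $x_1=-1/b$, with $\mathcal X=(-2a-2,2)$. By dominated convergence, we can choose $a\ge4$ such that

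$$\sum_kk^{-\iota}\min\{2a,\,1+2k\sqrt a\}\le a/2 .$$

We show by induction that $-a/2\le\lambda_k\le0$ and $-2a\le x_k\le-1/\beta_k$. The quadratic part of the model is minimized at

$$x_k^*=-(a+\lambda_k+\xi_k)/\beta_k\in[-2a/\beta_k,\,-1/\beta_k].$$

The cubic step moves from $x_k$ towards $x_k^*$ without passing it. This gives the bounds on $x_{k+1}$. A step to the left satisfies $\sigma_ks_k^2/2\le\beta_k(x_k-x_k^*)\le2a$, so $|x_{k+1}|\le1+2k\sqrt a$. The choice of $a$ then gives the bounds on $\lambda_{k+1}$.

(ii) Let $n=1$ and $x_1=0$. Let $f'=-2\epsilon$ on $[-5,5+1/\epsilon]$, and cut $f'$ off smoothly within unit distance of this interval. Inside the interval,

$$|s_k|\le2\sqrt{\epsilon/\beta_k}+\sqrt2\,k^{-3/2},$$

and steps to the left have length at most $\sqrt2\,k^{-3/2}$. The series $\sum\sqrt2\,k^{-3/2}$ is less than $4$, and $\sum_{k\le K}\beta_k^{-1/2}\le CK/\sqrt{\beta_K}$. So the first $K$ iterates stay in the interval.

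(iii) Put

$$\gamma=2\sqrt\epsilon,\qquad\alpha=\frac{\bar\tau}{1-\bar\tau}\le2,\qquad t_0=\frac{17\gamma}b,\qquad G(t)=\frac{4\gamma^2}b\Big(1+\frac t{t_0}\Big)^{-\alpha}.$$

Let $f(t,u)=\psi(t)+\gamma\cos u$, where $\psi(0)=0$ and $\psi'=-G$ on $[0,\,t_0(K^{1-\bar\tau}-1)]$. Since $b=1$ or $\alpha=0$, the functions $G,G',G''$ are bounded there by an absolute constant. The decrease of $\psi$ on this interval is at most

$$68\gamma^3b^{-2}\int_1^Kx^{-2\bar\tau}dx\le544 .$$

So $\psi$ extends to $\mathbb R$ with $\psi$ and its first three derivatives bounded by an absolute constant. Start at $x_1=(0,0)$.

We show by induction that $x_k=(t_k,0)$, where $\vartheta_k:=1+t_k/t_0$ lies in $[1,k^{1-\bar\tau}]$. Let $s>0$ solve

$$\psi''(t_k)s+\sigma_ks^2/2=G(t_k).$$

Since $\psi''\ge0$ and $\sigma_k\ge bk^{\bar\tau}$,

$$s/t_0\le\tfrac16k^{-\bar\tau/2}\vartheta_k^{-\alpha/2}.$$

It follows that $\psi''(t_k)s=\alpha G(t_k)s/(t_0\vartheta_k)\le G(t_k)/3$. Also $G(t_k)\ge4\gamma^2/(bk^{\bar\tau})$. Hence

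$$(\sigma_ks/2)^2\ge\sigma_kG(t_k)/3>\gamma^2 .$$

The Hessian at $x_k$ is $\mathrm{diag}(\psi''(t_k),-\gamma)$. By (2.1), $(s,0)$ is the unique global minimizer of the model.

The map $\vartheta\mapsto\vartheta+\frac16k^{-\bar\tau/2}\vartheta^{-\alpha/2}$ is increasing for $\vartheta\ge1$. Therefore

$$\vartheta_{k+1}\le k^{1-\bar\tau}+\tfrac16k^{-\bar\tau}\le(k+1)^{1-\bar\tau}.$$

This completes the induction. At each of these iterates the smallest eigenvalue of the Hessian is $-\gamma$. □

By the *complexity* we mean the number of iterations needed in the worst case to produce an $\epsilon$-SSP. The worst case is over problems satisfying Assumptions 1–2 with fixed $\nu\le1$ and fixed, sufficiently large $L$. For the perturbed variant, we require success with probability at least $1-\exp(-\epsilon^{-3/2})$.

**Theorem 5.2.** *Under Condition P, and for small $\epsilon$, the complexity of Algorithm 2.1 is given by Table 1. Among all schedules allowed by Condition P, the best exponent of $1/\epsilon$ for (1.1) is $7/2$ for the exact variant, attained at $\tau=2/7$. It is $2$ for the perturbed variant, attained at $\tau=1/2$.*

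| Schedule | Exact steps | Perturbed steps |
|---|---|---|
| $\beta_k=k^\tau$, $0<\tau<1/2$ | $\Theta(\epsilon^{-\max\{1/\tau,\,3/(2-4\tau)\}})$ | $\tilde\Theta(\epsilon^{-1/\tau})$ |
| $\beta_k=k^{1/2}$ | at least $\exp(\epsilon^{-3/2})-1$ | $\tilde\Theta(\epsilon^{-2})$ |
| $\beta_k=k^\tau$, $1/2<\tau<2$ | $\infty$ | $\tilde\Theta(\epsilon^{-3/(2-\tau)})$ |
| $m=0$, $\sigma_k\equiv\sigma\ge2L$ | $\Theta(\sigma^2\epsilon^{-3/2})$ | $\tilde\Theta(\sigma^{1/2}\epsilon^{-3/2})$ |

Table 1: Worst-case number of iterations to reach an $\epsilon$-SSP.

*Proof.* For the upper bounds, choose $K$ so that the bounds in Theorem 3.1 or Theorem 4.1 meet the tolerances $\epsilon,\epsilon,\sqrt\epsilon$. In the last row take $b=\sigma$ and $\tau=0$.

The lower bounds for exact steps follow from parts (i) and (iii) of Theorem 5.1. For $\tau>1/2$ the integral in (iii) converges, so one fixed problem defeats the method for all small $\epsilon$. The lower bounds for perturbed steps follow from parts (i) and (ii). In the last row, (i) is not needed.

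Finally, consider a constant penalty in (1.1). Part (i) forces $b\ge1/\epsilon$. Parts (iii) and (ii) then give exponents at least $7/2$ and $2$, respectively. □

**Remark 5.1.**

(a) The $\mathcal O(\epsilon^{-9/2})$ bound of [16] uses $\tau=2/9$. Table 1 shows that it is sharp for that schedule. The faster schedule $\tau=1/2$ is the best one with the perturbation, and it takes exponential time without it.

(b) Some papers require curvature at least $-\epsilon$. With $\tau=2/7$, Theorem 4.1 gives $\tilde{\mathcal O}(\epsilon^{-7/2})$ for this target. The corresponding bounds are $\mathcal O(\epsilon^{-7})$ in [17], $\mathcal O(\epsilon^{-6})$ in [16] and $\tilde{\mathcal O}(\epsilon^{-5})$ in [14].

(c) The $\mathcal O(\epsilon^{-3/2})$ method of [4] remains faster when LICQ holds. It uses a step decomposition, second-order corrections and a merit function. Algorithm 2.1 uses none of these and never evaluates $f$.

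## 6 Conclusion

When the cubic regularization parameter is large, exact steps can follow a ridge of negative curvature for as long as the classical bound allows. A polynomially small random perturbation prevents this. Second-order stationarity then costs only logarithmic factors more than first-order stationarity, and the admissible growth of the penalty widens from $\tau<1/2$ to $\tau<2$ for polynomial complexity.

The analysis assumes exact derivatives, globally solved subproblems and parameters fixed in advance. It does not cover inexact derivatives, a subsolver stopped early, or the adaptive penalty rule of [16]. The powers of the logarithms have not been optimized.
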